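# THE EXACT COST OF LEARNING INTEGRATION WEIGHTS FOR A LOCALLY PRIVATE MEDIAN FROM MANY SMALL SITES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a fixed number of large sites, locally private quantile estimates can be combined as efficiently as if their variances were known. We determine how far this extends to many small sites. The sites are drawn independently from an unknown population, share a median, and have $n$ users each. Their densities satisfy scale-invariant smoothness and tail bounds, and their scales differ by a factor of at most $L$. We allow every sequentially interactive $\epsilon$-locally private protocol and let the number of sites diverge first.

Put $n_*=2\log L/\{\epsilon\tanh(\epsilon/2)\}$. For fixed $\epsilon\le\log3$ and $n\to\infty$, the best worst-case efficiency relative to oracle weights is $(1-n_*/n)_++o(1)$. For every larger fixed $\epsilon$, a finite concave program gives the exact efficiency, with the same threshold. When $n$ is below $n_*$ by a constant factor, the loss is polynomial in $L$, even for Gaussian sites, and we find its exponent. Finally, when $\epsilon\to0$ and $n\epsilon^2\to t\in(0,\infty)$, the largest possible gain over unweighted pooling converges to the value of a Brownian optimal stopping problem. It is attained by asking about the median first and learning the weight afterwards.

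## 1 INTRODUCTION

**Motivation.** Sites that share a quantile need not be equally informative about it, because their densities at that quantile may differ. The paper *Privacy-Aware Data Integration for Enhanced Quantile Inference under Heterogeneity* (Anonymous, n.d.; henceforth PDI) estimates the site variances under local differential privacy (LDP) and weights the sites accordingly. Its Theorem 4.2 shows that, for unbiased sites, estimated weights attain the oracle inverse-variance limit. The number of sites is fixed there, and a diverging number is left open.

Without privacy, the many-site problem has a classical answer. For Gaussian sites with a common mean, the estimating equation of Bartlett (1936) and Neyman & Scott (1948) has efficiency $1-2/n$, however unequal the variances are. Learning the weights thus costs two observations per site. We ask the corresponding private question.

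> How many users must each site give up to learn its weight under LDP, and what can weighting still achieve when the sites are smaller than that?

**Challenges.** A user's privacy budget must serve two purposes: locating the median and revealing the site's scale. A general mechanism can mix these purposes and adapt to earlier reports, so a lower bound cannot assume sample splitting. For an upper bound, consistent variance estimates are not enough. A small chance of giving a noisy site a large weight can dominate the final variance.

**Contributions.** We study a common median in the limit of infinitely many sites. The first two results use the regularity class of Assumption 1 and a fixed $\epsilon$.

- We find the exact worst-case efficiency relative to oracle weights as $n\to\infty$ (Theorem 4.1). For $\epsilon\le\log3$, the cost is $n_*$ users per site to first order.
- For $n=O(\log L)$, we find the exponent of the loss as $L\to\infty$ (Theorem 4.2). Its lower bound is nonasymptotic and holds for Gaussian sites.
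- We bound the gain of any protocol over unweighted pooling, uniformly over populations with smooth positive densities (Theorem 4.3). A matching construction gives the exact gain as $\epsilon\to0$ and $n\epsilon^2\to t$. For $t\le1$, a gain in this limit requires adaptation within sites.

Section 2 discusses earlier work. Section 3 gives the model and estimators, and Section 4 states the results. The lemmas and proofs are in Appendices A and B.

## 2 RELATED WORK

**Data integration.** PDI is the closest work and supplies our oracle benchmark. Chakraborty & Maity (2026) study the worst-case ratio of attainable to oracle risk when source *biases* are unknown. We use the analogous ratio for unknown *precisions*. Meng & Li (2026) bound honest confidence intervals under prescribed bias limits, and arXiv:2612.49124 weights private centers that differ in size and budget. Nonprivate estimation with one observation per unknown variance is studied by Chierichetti et al. (2014), Liang & Yuan (2020) and Compton & Valiant (2024). Our hard populations, which hide a few precise sites among many diffuse ones, follow that literature.

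**Local differential privacy (LDP).** Liu et al. (2023) estimate quantiles from randomized comparisons. Cai et al. (2025; 2026) extend this approach to federated and anytime-valid inference. We know of no earlier determination of how the cost of learning weights under LDP grows with heterogeneity.

We borrow several tools. Staircase mechanisms are due to Kairouz et al. (2016). Fisher information under LDP is developed by Barnes et al. (2020) and Steinberger (2024). Our leave-one-out statistic has the form of the unbiased estimators of zero in Hoeffding (1977). The exponent in Theorem 4.2 is a truncated form of the strong converse exponent for testing (Han & Kobayashi, 1989).

## 3 METHODOLOGY

### 3.1 PROBLEM DESCRIPTION

A *population* $\Pi$ is a finitely supported law on continuously differentiable densities with a common median $\theta\in[-1,1]$. The number of densities is unrestricted. For a density $f$, write $F$ for its distribution function, and assume $h=f(\theta)>0$. Each of $K$ sites independently draws an unobserved density from $\Pi$. Its $n$ users hold independent observations from that density.

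**Definition 1** (Protocol). *Users are queried one at a time, each at most once. The next site and mechanism $Q$ may depend on all previous reports and on public randomness. Every mechanism satisfies $Q(S\mid x)\le e^\epsilon Q(S\mid x')$ for all $S,x,x'$. A protocol is* batch *if all mechanisms for a site are chosen before any user of that site reports.*

Throughout, put
$$\kappa=e^\epsilon,\qquad r=\frac{\kappa-1}{\kappa+1},\qquad m=\frac{\kappa+1}{2}.$$
Binary questions are answered by randomized response, which is correct with probability $(1+r)/2$.

The oracle variance in PDI, for a median and unbiased sites, is $(4r^2n\sum_kh_k^2)^{-1}$. After multiplication by $K$, the limiting variances of oracle weighting and of unweighted pooling are
$$v_{\rm or}(\Pi)=\frac1{4r^2n\,\mathbb E_\Pi h^2},\qquad v_{\rm pool}(\Pi)=\frac1{4r^2n\,(\mathbb E_\Pi h)^2}.$$

**Assumption 1** (Scale heterogeneity). *Fix $C_0\ge3$ and let $L\ge5$. Every density in the population satisfies*
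$$L^{-1}\le h\le1,\qquad \|f'\|_\infty\le C_0h^2,\qquad \mathbb P_f(|X-\theta|>w)\le \frac{C_0}{hw}\quad(w>0).$$

Denote this class of populations by $\mathcal P_L$. It allows both the Gaussian and Cauchy shapes simulated in PDI, and shapes may differ between sites. The derivative bound gives
$$\left|\mathbb P_f(|X-\theta|\le w)-2hw\right|\le C_0h^2w^2.\tag{3.1}$$

The cost of learning the weights is
$$\mathcal R(n,L)=\limsup_{K\to\infty}\ \inf_{\text{protocol},\,\widehat\theta}\ \sup_{\Pi\in\mathcal P_L}\frac{K\,\mathbb E(\widehat\theta-\theta)^2}{v_{\rm or}(\Pi)}.$$

Our estimators are built from *schemes*. A scheme is a single-site protocol with finitely many transcripts, together with a statistic $\psi$. It takes a center $q$ and uses each observation only through the position of $X-q$ among finitely many fixed cut points. It is *centered* if $\mathbb E_{f,q}\psi=0$ whenever $F(q)=1/2$. Its slope and variance are
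$$a(\Pi)=-\partial_q\mathbb E_{\Pi,q}\psi\big|_{q=\theta},\qquad v(\Pi)=\frac{\mathbb E_{\Pi,\theta}\psi^2}{a(\Pi)^2}.$$
For example, the sum of the $n$ randomized signs of $X-q$ has variance $v_{\rm pool}$ in this sense.

### 3.2 VERIFIED WEIGHTED ESTIMATOR

Each user will report on a pair $(s,g)\in\{\pm1\}\times\{0,1\}$. Here $s$ is the sign of $X-q$, and $g$ indicates membership in a window around $q$.

Index vectors $z\in\{1,\kappa\}^4$ by these pairs and put $z_g=(z_{+,g}+z_{-,g})/2$. The staircase mechanisms form the compact polytope
$$\mathcal C=\Big\{c\in[0,\infty)^{16}:\sum_zc_zz=(1,1,1,1)\Big\}.$$
Mechanism $c$ reports $z$ with probability $c_zz_{s,g}$, so it is $\epsilon$-LDP.

Let $\mathcal N$ be the set of $\nu\in\mathbb R^4$ with $\nu_{s,0}+\nu_{s,1}=s/2$ for both signs $s$. Define
$$\mathsf D(c)=\sum_zc_zz_1\log\frac{z_1}{z_0},\qquad
\mathsf J(c,\nu)=\sum_zc_z\frac{\langle z,\nu\rangle^2}{z_1},\qquad
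\mathsf J(c)=\min_{\nu\in\mathcal N}\mathsf J(c,\nu).$$
The quantity $\mathsf D$ measures evidence about the scale, and $\mathsf J$ measures information about the median. Their trade-off is
$$\mathcal E_\epsilon(x)=r^{-2}\max\{\mathsf J(c):c\in\mathcal C,\ \mathsf D(c)\ge x\},\tag{3.2}$$
with value zero when the constraint is infeasible. If $\mathsf J(c)>0$ and $\nu^*$ is a minimizer, define the decoder
$$\widehat s(z)=\frac{\langle z,\nu^*\rangle}{z_1\mathsf J(c)}.$$
Lemma A.2 shows that it is unbiased for $s$.

---

**Algorithm 1** Search, report and verify

**Input:** center $q$, mechanism $c$, threshold $x'<\mathsf D(c)$, small $\beta>0$, large $A$.

1. Bisect $\log w$ over $[\log(\beta/4),\log(\beta L)]$ to solve $\mathbb P_f(|X-q|\le w)=\beta$. Use $\lceil2\log_2n\rceil$ steps, each based on debiased answers from $\lfloor\sqrt n\rfloor$ new users. If the final interval is $[w_-,w_+]$, put $\widehat h=\beta/(2w_+)$.
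2. Each of the remaining $n'$ users applies $c$ to $s=\operatorname{sign}(X-q)$ and $g=\mathbf 1\{|X-q|\le A/\widehat h\}$. Call the reports $Z_i$ and put $\lambda_i=\log\{(Z_i)_1/(Z_i)_0\}$.
3. Set $I_i=\mathbf 1\{\sum_{l\ne i}\lambda_l\ge n'x'\}$.

**Output:** $\psi=\widehat h\sum_i\widehat s(Z_i)I_i$.

---

The search uses only $o(n)$ users. The first-order cost comes from verifying its answer.

### 3.3 ESTIMATORS FOR SMALLER SITES

**Random window.** Let $p_1$ and $p_0$ be the probabilities of exactly $k$ successes in $n-1$ trials with success rates $(1+r)/2$ and $(1-r)/2$. Put $\omega=\min\{1,(L\sqrt{p_0})^{-1}\}$, and choose $k$ to maximize $\omega p_1$.

Draw $u$ uniformly from $\{2^{-i}:0\le i\le\lceil\log_2L\rceil\}$. Ask $n-1$ users whether $|X-q|\le A/u$, and ask the last for a randomized sign $\zeta$. Output
$$\psi=\zeta W,\qquad W=L^{-1}+u\varphi,\qquad \varphi=\omega\,\mathbf 1\{\text{exactly }k\text{ answers are yes}\}.\tag{3.3}$$

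**Stop, then weight.** Collect randomized signs, with partial sums $S_i$, until a stopping time $T\le n$ that is invariant under reversing all signs. Ask the remaining users whether $|X-q|\le1$. Output
$$\psi=S_T\,\kappa^{\#\text{yes}-\#\text{no}}.\tag{3.4}$$

## 4 THEORETICAL PROPERTIES

We first convert schemes into estimators.

**Proposition 4.1** (Aggregation). *Fix a centered scheme. Consider a class of populations on which $\|f'\|_\infty$ is bounded, and $h$ and $a(\Pi)$ are bounded below by positive constants. There is a protocol with*
$$K\,\mathbb E(\widehat\theta-\theta)^2\le v(\Pi)+o(1)$$
*uniformly over the class as $K\to\infty$. It is batch if the scheme is batch.*

**Theorem 4.1** (Exact efficiency). *Fix $\epsilon>0$. Let $n\to\infty$ with $2\log L/n\to x\in[0,\infty)$. Then*
$$1/\mathcal R(n,L)\longrightarrow\mathcal E_\epsilon(x).$$
*The limit is one exactly when $x=0$, and zero exactly when $x\ge r\epsilon$. If $\epsilon\le\log3$, then*
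$$\mathcal E_\epsilon(x)=\Big(1-\frac{x}{r\epsilon}\Big)_+.\tag{4.1}$$

Thus, for $\epsilon\le\log3$, the best procedure performs in the worst case like an oracle with $n-n_*$ users per site. At the response rates $r=1/2$ and $r=1/4$ used in PDI, $n_*$ is about $3.64\log L$ and $15.7\log L$.

Some restriction on $\epsilon$ is needed in (4.1). At $\kappa=7$, four-valued randomized response has $\mathsf D/(r\epsilon)\approx0.57$ and $\mathsf J/r^2=0.64$, whose sum exceeds one.

To describe the loss below the threshold, define
$$\Lambda(\alpha)=\log\frac{\kappa^{1+\alpha}+\kappa^{-\alpha}}{1+\kappa},\qquad
H(n,L)=\max_{0\le\alpha\le1}\frac{2\alpha\log L-n\Lambda(\alpha)}{1+\alpha}.$$

**Theorem 4.2** (Polynomial loss).

*(i) For all $\epsilon>0$, $n\ge1$, $L\ge5$ and $K\ge L^2$, there is a population in $\mathcal P_L$ consisting of two Gaussian densities such that every protocol and estimator satisfy*
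$$\sup_{|\theta|\le1}K\,\mathbb E(\widehat\theta-\theta)^2\ge\frac{r^2}{86\kappa^2n}\,e^{H(n,L)}\,v_{\rm or},$$
*even when the population is known up to translation.*

*(ii) For fixed $\epsilon$, $L\to\infty$ and $n=O(\log L)$,*
$$\log\mathcal R(n,L)=H(n,L)+o(\log L).$$

Since $\Lambda'(0)=r\epsilon$, the loss is a positive power of $L$ when $n\le(1-\delta)n_*$ for fixed $\delta>0$. For bounded $n$ it is $L^{1+o(1)}$. Without privacy, three observations per Gaussian site already give a bounded loss.

We next ask for the best case: how much can any procedure gain over pooling? Call $\Pi$ *regular* if $|\theta|<1$ and its densities are everywhere positive with bounded derivatives. Two populations are $\eta$-close if they can be coupled so that, almost surely,
$$\|f-\tilde f\|_1+\|f-\tilde f\|_\infty+\|f'-\tilde f'\|_\infty\le\eta.$$
Define the local minimax variance and the largest gain by
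$$\mathcal V(\Pi)=\lim_{\eta\downarrow0}\limsup_{K\to\infty}\inf_{\text{protocol},\,\widehat\theta}\ \sup_{\widetilde\Pi\ \eta\text{-close to }\Pi}K\,\mathbb E_{\widetilde\Pi}\{\widehat\theta-\theta(\widetilde\Pi)\}^2,
\qquad G=\sup_{\Pi\text{ regular}}\frac{v_{\rm pool}(\Pi)}{\mathcal V(\Pi)}.$$
Define $G_{\rm batch}$ in the same way using batch protocols. For a simple symmetric random walk $S$, put
$$V_n(y)=\max_{T\le n}\mathbb E\{(1+y)^{n-T}S_T^2\},$$
where the maximum is over stopping times.

**Theorem 4.3** (Largest gain from weighting). *For every $n\ge1$ and $\epsilon>0$,*
$$\frac1nV_n\Big(\frac{(\kappa-1)^2}{\kappa}\Big)\le G\le\frac{m^2}{n}V_n\big((\kappa-1)^2\big).\tag{4.2}$$
*If $\epsilon\to0$ and $n\epsilon^2\to t\in(0,\infty)$, then*
$$G\to\Gamma(t):=\sup_{T\le1}\mathbb E\{e^{t(1-T)}B_T^2\},\qquad
G_{\rm batch}\to\Gamma_0(t):=\begin{cases}1,&t\le1,\\ e^{t-1}/t,&t>1.\end{cases}$$
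*Here $T$ ranges over stopping times of a standard Brownian motion $B$. Moreover, $\Gamma(t)>\Gamma_0(t)$ for every $t>0$, and*
$$\lim_{t\to\infty}te^{-t}\,\Gamma(t)=\max_{y>0}\frac{y^2}{2\cosh y}\approx0.532.$$

The oracle's gain over pooling, $\mathbb E_\Pi h^2/(\mathbb E_\Pi h)^2$, can be arbitrarily large. Theorem 4.3 bounds the attainable gain using only the site size and the privacy level.

## 5 CONCLUDING REMARK

For a common median, oracle weighting extends uniformly to arbitrarily many growing sites exactly when $\log L=o(n)$, at any fixed privacy level. The limiting factor is the evidence needed to rule out an excessive weight.

Our results have several restrictions. They concern the median, with equal site sizes and privacy levels. The constructions assume unbiased sites drawn from a population. Apart from Theorem 4.2(i), the results take $K\to\infty$ first and do not quantify the number of sites needed. The bounds in (4.2) are shown to meet only in the high-privacy limit.

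## REFERENCES

Anonymous (n.d.). Privacy-aware data integration for enhanced quantile inference under heterogeneity. Manuscript.

Barnes, L. P., Chen, W.-N. & Özgür, A. (2020). Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory*.

Bartlett, M. S. (1936). The information available in small samples. *Proc. Cambridge Philos. Soc.*

Cai, L., Hu, Q. & Wu, S. (2025). Federated learning of quantile inference under local differential privacy. arXiv:2509.21800.

Cai, L., Hu, Q. & Wu, S. (2026). Asymptotic anytime-valid quantile inference under local differential privacy. arXiv:2609.21338.

Chakraborty, A. & Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Chierichetti, F., Dasgupta, A., Kumar, R. & Lattanzi, S. (2014). Learning entangled single-sample Gaussians. *SODA*.

Compton, S. & Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. *STOC*.

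Gill, R. D. & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.

Han, T. S. & Kobayashi, K. (1989). The strong converse theorem for hypothesis testing. *IEEE Trans. Inf. Theory*.

Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Ann. Statist.*

Kairouz, P., Oh, S. & Viswanath, P. (2016). Extremal mechanisms for local differential privacy. *JMLR*.

Liang, Y. & Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. *COLT*.

Liu, Y., Hu, Q., Ding, L. & Kong, L. (2023). Online local differential private quantile inference via self-normalization. *ICML*.

Meng, X. & Li, Y. (2026). Fundamental limits of honest inference with heterogeneous transfer sources. arXiv:2611.14684.

Neyman, J. & Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*.

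*Optimizing differentially private inference for heterogeneous data partitions.* arXiv:2612.49124.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*

Steinberger, L. (2024). Efficiency in local differential privacy. *Ann. Statist.*

## A TECHNICAL LEMMAS

We use two standard results.

- **Van Trees' inequality** (Gill & Levit, 1995). If a regular model has Fisher information at most $I$ on $[-\eta,\eta]$, every estimator has maximum mean squared error at least $(I+\pi^2/\eta^2)^{-1}$ there.
- **The minimax theorem** (Sion, 1958). The supremum and infimum of a continuous concave–convex function on a product of convex sets commute if one set is compact.

**Notation.** For a single-site protocol, let $P_f$ be the transcript density under $f$. It is the product of the factors $Q_if=\int Q_i(z_i\mid x)f(x)\,dx$. For $\nu\in L^1$, put $\dot P_{f,\nu}=\partial_uP_{f+u\nu}|_{u=0}$. Under $P_f$, the score
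$$M=\frac{\dot P_{f,\nu}}{P_f}=\sum_{i=1}^n\frac{Q_i\nu}{Q_if}$$
is a sum of martingale differences whenever $\int\nu=0$. Each is bounded by $\kappa\|\nu\|_1$. Call $\nu$ *admissible* if $\int_0^\infty\nu=1/2=-\int_{-\infty}^0\nu$.

**Lemma A.1** (Reduction to one site). *Let $\Pi$ be regular with median zero, densities $f_j$ and probabilities $w_j$, where repetitions are allowed. For admissible $\nu_j$, set*
$$\mathcal I=\sup_{\text{single-site protocols}}\int\frac{(\sum_j2w_jh_j\dot P_{f_j,\nu_j})^2}{\sum_jw_jP_{f_j}}.$$

*(a) $\mathcal V(\Pi)\ge1/\mathcal I$. The same holds with both sides restricted to batch protocols.*

*(b) If the $f_j$ are Gaussian with $h_j\in(1/L,1)$, then $\mathcal R(n,L)\ge1/\{\mathcal I\,v_{\rm or}(\Pi)\}$.*

*(c) If the $f_j$ are Gaussian and $\nu_j=-f_j'/(2h_j)$, the maximum risk over translates of $\Pi$ by $|\theta|\le1$ is at least $(K\mathcal I+\pi^2)^{-1}$.*

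*Proof.* Take densities relative to the transcript law when all observations equal zero. Every mechanism then has density in $[\kappa^{-1},\kappa]$. Hence $P_f\ge\kappa^{-n}$, and the displayed integral is continuous in $(f_j,\nu_j)$ in $L^1$, uniformly over protocols.

For (a) and (b), we may therefore approximate each $\nu_j$ by an admissible smooth function compactly supported away from zero. Set
$$f_{j,\theta}=f_j+\{2F_j(\theta)-1\}\nu_j.$$
For small $|\theta|$, this is a positive density. Its distribution function at $\theta$ is $F_j(\theta)-\{2F_j(\theta)-1\}/2=1/2$. Its derivative in $\theta$ at zero is $2h_j\nu_j$.

For any $K$-site protocol, the likelihood factors as
$$\prod_{k=1}^K\Big(\sum_jw_j\prod_iQ_{k,i}f_{j,\theta}\Big).$$
Each report changes only one factor, and the site concerned is chosen before the report. The scores of the factors are therefore orthogonal martingales.

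Fix a site. Condition on the public randomness and on all data and private randomness at other sites. What remains is a single-site protocol, which is batch if the original one is. Thus the total information on $[-\eta,\eta]$ is at most $K(\mathcal I+o(1))$ as $\eta\downarrow0$, uniformly in $K$ and the protocol. Van Trees' inequality proves (a), on letting $K\to\infty$ and then $\eta\downarrow0$.

A centered Gaussian density has $\|f'\|_\infty<1.6h^2$ and $\mathbb E|X|=1/(\pi h)$. By continuity and Markov's inequality, the perturbed populations stay in $\mathcal P_L$ for small $|\theta|$. Their oracle variances tend to $v_{\rm or}(\Pi)$. This proves (b).

For (c), use the path $f_j(\cdot-\theta)$. The supremum of the single-site information equals $\mathcal I$ at every $\theta$, by translation invariance. ∎

**Lemma A.2** (Four-input mechanisms).

*(a) For any $\epsilon$-LDP mechanism $Q$ on the four pairs, let $Q_g=\{Q(\cdot\mid+,g)+Q(\cdot\mid-,g)\}/2$. There is $c\in\mathcal C$ such that, for every $\nu\in\mathcal N$,*
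$$\mathrm{KL}(Q_1\|Q_0)\le\mathsf D(c),\qquad \int\frac{(Q\nu)^2}{Q_1}\le\mathsf J(c,\nu).$$

*(b) If $\mathsf J(c)>0$, then $\mathbb E\{\widehat s(Z)\mid s,g\}=s$. For a fair sign and $g=1$, its second moment is $1/\mathsf J(c)$.*

*Proof.* (a) Each likelihood vector of $Q$ is a multiple of a point of $[1,\kappa]^4$. It is therefore a nonnegative combination of the vertices. Integrating the coefficients over reports gives $c\in\mathcal C$. Both integrands are convex and homogeneous of degree one, hence subadditive.

(b) We claim that, for every $\mu\in\mathbb R^4$,
$$\sum_zc_z\langle z,\mu\rangle\widehat s(z)=\sum_{s,g}s\mu_{s,g}.$$
For $\mu=\nu^*$, both sides equal one. If $\mu$ has zero total mass for each sign, both vanish by optimality of $\nu^*$. If $\mu$ is uniform on the two pairs with $g=1$, both vanish because $\sum_zc_z\langle z,\nu^*\rangle=0$. These vectors span $\mathbb R^4$, proving the claim. The second moment is $\sum_zc_zz_1\widehat s(z)^2=1/\mathsf J(c)$. ∎

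**Lemma A.3** (The trade-off). *The function $\mathcal E_\epsilon$ is continuous. It equals one only at zero and vanishes exactly on $[r\epsilon,\infty)$. Formula (4.1) holds when $\kappa\le3$.*

*Proof.* Randomized response on $s$ has $\mathsf J=r^2$. Randomized response on $g$ has $\mathsf D=r\epsilon$. Since $\mathsf J$ is concave and $\mathsf D$ is linear, $\mathcal E_\epsilon$ is concave on $[0,r\epsilon]$ and is at least $1-x/(r\epsilon)$ there.

Taking $\nu$ supported on $g=1$ gives $\mathsf J(c)\le r^2$. Equality forces $z_1=m$ whenever $c_z>0$. Taking $\nu$ supported on $g=0$ then forces $z_0=m$ as well, so $\mathsf D(c)=0$. The maximum in (3.2) is attained by upper semicontinuity. Hence $\mathcal E_\epsilon(x)<1$ for $x>0$.

Let $\gamma(y)$ be $\log y$ minus its chord on $[\kappa^{-1},\kappa]$. This function is concave and positive in the interior, with $\gamma(1)=r\epsilon$. Because $\sum_zc_zz_0=\sum_zc_zz_1=1$,
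$$r\epsilon-\mathsf D(c)=\sum_zc_zz_1\gamma(z_0/z_1).\tag{A.1}$$

Choose $\nu_{s,1}=5s/16$ and $\nu_{s,0}=3s/16$. Since $\kappa-1=2rm$,
$$\Big(\frac{\langle z,\nu\rangle}{rz_1}\Big)^2\le\frac{m^2}{z_1^2}\Big(\frac58\mathbf 1\{z_1=m\}+\frac38\mathbf 1\{z_0=m\}\Big)^2.\tag{A.2}$$
Whenever the right side is nonzero, $z_0/z_1$ is interior to $[\kappa^{-1},\kappa]$. Thus $\mathsf J(c)\le C_\epsilon\{r\epsilon-\mathsf D(c)\}$ for some constant $C_\epsilon$. Together with the preceding bounds and concavity, this proves continuity and identifies the zero set.

Now let $\kappa\le3$, so that $m\le2$. By (A.1), it suffices to bound the right side of (A.2) by $\gamma(z_0/z_1)/\gamma(1)$.

Subtracting chords in $\log y=\int_0^\infty\{(1+u)^{-1}-(y+u)^{-1}\}\,du$ gives
$$\gamma(y)=(y-\kappa^{-1})(\kappa-y)\int_0^\infty\frac{\mu(du)}{u+y},\qquad \mu(du)=\frac{du}{(u+\kappa)(u+\kappa^{-1})}.$$
The measure $\mu$ is invariant under $u\mapsto1/u$. By Cauchy–Schwarz,
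$$\frac1{u+y}+\frac{u}{1+uy}\ge\frac{(1+u)^2}{2u+y(1+u^2)}\ge\frac1{\max\{y,(1+y)/2\}},$$
with equality at $y=1$. Consequently,
$$\frac{\gamma(y)}{\gamma(1)}\ge\frac{(\kappa y-1)(\kappa-y)}{(\kappa-1)^2\max\{y,(1+y)/2\}}.\tag{A.3}$$

There are five nonzero cases. The second and third rows below use concavity of $\gamma$ between $1$ and an endpoint. The last two use (A.3).

| $(z_0,z_1)$ | Upper bound in (A.2) | Lower bound on $\gamma(z_0/z_1)/\gamma(1)$ |
|---|---|---|
| $(m,m)$ | $1$ | $1$ |
| $(\kappa,m)$ | $25/64$ | $\kappa/(2m)\ge1/2$ |
| $(m,\kappa)$ | $9/64$ | $1/2$ |
| $(m,1)$ | $9m^2/64\le9/16$ | $(2m+1)/(4m)\ge5/8$ |
| $(1,m)$ | $25/64$ | $(2m+1)/\{2m(m+1)\}\ge5/12$ |

Multiplying by $c_zz_1$ and summing gives $\mathsf J(c)/r^2\le1-\mathsf D(c)/(r\epsilon)$. ∎

## B PROOF OF THE MAIN THEORETICAL RESULTS

### B.1 PROOF OF PROPOSITION 4.1

Write $b(q)=\mathbb E_{\Pi,q}\psi$. For each density, $\mathbb E_{f,q}\psi$ is a fixed polynomial in finitely many values $F(q+t_i)$. Hence $b''$ is uniformly bounded. Likewise, $\mathbb E_{\Pi,q}\psi^2$ is uniformly Lipschitz in $q$. Centering gives
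$$b(q)=a(\Pi)(\theta-q)+O\{(\theta-q)^2\}.$$

First bisect $[-1,1]$ for the median of $\mathbb E_\Pi F$. Use $\lceil\log_2K\rceil$ steps, each taking one randomized sign from each of $\lceil K^{9/10}\rceil$ new sites. Call the result $q$.

Next run the scheme at each of $q\pm K^{-1/5}$ on $\lceil K^{9/10}\rceil$ new sites. Let $\widehat a$ be the negative difference quotient of the two averages.

By Hoeffding's inequality, all these averages are within $K^{-2/5}$ of their conditional means, except with probability $O(e^{-c_1K^{1/10}}\log K)$ for some $c_1>0$. On this event,
$$q-\theta=O(K^{-2/5}),\qquad \widehat a-a(\Pi)=O(K^{-1/5}).$$

Run the scheme at $q$ on the remaining $K-o(K)$ sites, obtaining the average $\bar\psi$. On the same event,
$$q+\frac{\bar\psi}{\widehat a}-\theta=\frac{\bar\psi-b(q)}{\widehat a}+O(K^{-3/5}).$$
Let $\widehat\theta$ be the projection of $q+\bar\psi/\widehat a$ onto $[-1,1]$, using $q$ if $\widehat a\le0$. The exceptional event contributes $o(K^{-1})$ to the risk. Conditional independence of the remaining sites gives the stated bound. ∎

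### B.2 PROOF OF THEOREM 4.1

Lemma A.3 gives the properties of $\mathcal E_\epsilon$. It remains to prove the limit.

**PART 1: A population with two densities.** Let $f_1,f_0$ be centered Gaussian densities with $h_1=1/2$ and $h_0=2/L$. Give them probabilities $p\le1/2$ and $1-p$. Take $\nu_0=-f_0'/(2h_0)$, which has $L^1$ norm one, and any admissible $\nu_1$.

For a single-site protocol, put
$$\mathcal L=\frac{P_{f_1}}{P_{f_0}},\qquad M=\frac{\dot P_{f_1,\nu_1}}{P_{f_1}},\qquad \rho=\frac{p\mathcal L}{1-p+p\mathcal L}\le\min\{1,2p\mathcal L\}.$$
The triangle inequality in the integral defining $\mathcal I$ gives
$$\sqrt{\mathcal I}\le\sup\sqrt{p\,\mathbb E_{f_1}(\rho M^2)}+\frac{4\kappa\sqrt n}{L}.\tag{B.1}$$
Also $1/v_{\rm or}\ge r^2np$.

**PART 2: The lower bound on risk.** If $x=0$, use the single density $f_1$ with direction $\nu=\operatorname{sign}(\cdot)f_1$. Its score increments are bounded by $r$, so Lemma A.1(b) gives $\mathcal R\ge1$.

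Suppose $x>0$. Take $p=n/L^2$, fix $0<\delta<x/2$, and put $y=x-2\delta$. By the minimax theorem, some $\nu\in\mathcal N$ satisfies
$$\mathsf D(c)\ge y\quad\Longrightarrow\quad\mathsf J(c,\nu)\le J_*:=r^2\{\mathcal E_\epsilon(y)+\delta\}.\tag{B.2}$$
If the constraint is infeasible, any $\nu$ will do.

Let $f_{s,g}(u)=2f_g(u)\mathbf 1\{su>0\}$ and $\nu_1=\sum_{s,g}\nu_{s,g}f_{s,g}$. This direction is admissible, with $L^1$ norm bounded independently of $n$ and $L$. Applying a user's mechanism to the four densities $f_{s,g}$ produces an $\epsilon$-LDP mechanism on four inputs.

Under $P_{f_1}$, let $D_i$ be the conditional mean of the $i$th increment of $\log\mathcal L$. Let $J_i$ be the conditional variance of the $i$th increment of $M$. Both are predictable. Apply Lemma A.2(a) at each step and average the resulting elements of $\mathcal C$. Then (B.2) gives, on every path,
$$\sum_iD_i\ge ny\quad\Longrightarrow\quad\sum_iJ_i\le nJ_*.$$

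Stop the score martingale just before its predictable variation would exceed $nJ_*$. The stopped martingale equals $M$ on the event $\{\sum_iD_i\ge ny\}$. Therefore
$$\mathbb E_{f_1}\Big[M^2\mathbf 1\Big\{\sum_iD_i\ge ny\Big\}\Big]\le nJ_*.$$

The increments of $\log\mathcal L$ are bounded by $\epsilon$. By Azuma's inequality, $\log\mathcal L\le\sum_iD_i+n\delta$ except with exponentially small probability. If this inequality holds and $\sum_iD_i<ny$, then
$$\rho\le2nL^{-2}e^{n(x-\delta)}=e^{-n\delta+o(n)}.$$
Since $M^2=O(n^2)$, we obtain $\mathbb E_{f_1}(\rho M^2)\le nJ_*+o(1)$, uniformly over protocols.

The last term in (B.1) is $o(\sqrt{np})$. Lemma A.1(b) now gives
$$\limsup 1/\mathcal R\le\mathcal E_\epsilon(x-2\delta)+\delta.$$
Let $\delta\downarrow0$.

**PART 3: The upper bound on risk.** Only $x<r\epsilon$ remains. Mix an optimizer in (3.2) with a small amount of randomized response on $g$. This gives $c$ with $\mathsf D(c)>x$ and $\mathsf J(c)$ arbitrarily close to $r^2\mathcal E_\epsilon(x)$. Fix $x<x'<\mathsf D(c)$ and use Algorithm 1.

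Given the search, $I_i$ is independent of $Z_i$. Lemma A.2(b) gives
$$\mathbb E_{f,q}\psi=n'\{1-2F(q)\}\,\mathbb E_{f,q}(\widehat hI_1).$$
Thus the scheme is centered, with slope $a(\Pi)=2n'\mathbb E_\Pi\{h\,\mathbb E_{f,\theta}(\widehat hI_1)\}$.

Set $q=\theta$ and $\mu(w)=\mathbb P_f(|X-\theta|\le w)$. For small $\beta$, (3.1) yields
$$\mu(\beta/4)<\beta<\mu(\beta/h)\le\mu(\beta L).$$
All search estimates have error at most $\beta^2$, except with probability $O(e^{-c_2\sqrt n}\log n)$ for some $c_2>0$. On that event, $\mu(w_-)\le\beta+\beta^2$ and $\mu(w_+)\ge\beta-\beta^2$. Also $w_+/w_-=1+O(1/n)$, because $\log L=O(n)$. Monotonicity of $\mu$ and (3.1) imply
$$|\widehat h/h-1|\le C\beta\tag{B.3}$$
for large $n$, where $C$ depends only on $C_0$. In all cases $\widehat h\le2$.

We split $\mathbb E_f\psi^2$ according to the search result. All bounds below are uniform under Assumption 1.

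*Case 1: (B.3) holds.* The mass outside the window is at most $2C_0/A$. Each report therefore has law within $O(1/A)$ of its law under a fair sign and $g=1$. For large $A$, the mean of $\lambda_i$ exceeds $x'$ by a fixed amount. Hence all $I_i$ equal one except with exponentially small probability. The conditional second moment of $\psi$ is at most
$$n\widehat h^2\{\mathsf J(c)^{-1}+O(1/A)+o(1)\}.$$

*Case 2: (B.3) fails and $\widehat h\le A^2h$.* Here $\psi^2=O(n^2h^2)$. The search failure bound makes this contribution $o(h^2)$.

*Case 3: $\widehat h>A^2h$.* By (3.1), the window has mass at most $3/A$. Thus $\mathbb Ee^{\lambda_i}\le1+3\kappa/A$, and Markov's inequality gives
$$\mathbb P(I_i=1\mid\widehat h)\le e^{-n'(x'-3\kappa/A)}.$$
Choose $A$ so that $x'-3\kappa/A>x$. This case contributes at most $O(n^2)e^{-n'(x'-3\kappa/A)}=o(L^{-2})=o(h^2)$.

Combining the cases, and using Case 1 for the slope, we find
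$$\mathbb E_\Pi\psi^2\le n(1+C\beta)^2\{\mathsf J(c)^{-1}+O(1/A)+o(1)\}\mathbb E_\Pi h^2,$$
$$a(\Pi)\ge2n\{1-C\beta-o(1)\}\mathbb E_\Pi h^2.$$
Apply Proposition 4.1 for each $n$. Letting $n\to\infty$, then $A\to\infty$ and $\beta\downarrow0$, gives $\limsup\mathcal R\le r^2/\mathsf J(c)$. The choice of $c$ completes the proof. ∎

### B.3 PROOF OF THEOREM 4.2

**PART 1: The lower bound.** Use the population in Part 1 of Section B.2, with $\nu_1=-f_1'/(2h_1)$. Then $|M|\le\kappa n$.

At each step, the ratio $Q_if_0/Q_if_1$ lies in $[\kappa^{-1},\kappa]$ and has conditional mean one under $P_{f_1}$. Bounding the convex function $y^{-\alpha}$ by its chord and iterating gives $\mathbb E_{f_1}\mathcal L^\alpha\le e^{n\Lambda(\alpha)}$. Also $\rho\le(2p\mathcal L)^\alpha$ for $0\le\alpha\le1$.

Choose the maximizer $\alpha$ in the definition of $H$, and define $p$ by
$$(2p)^{1+\alpha}=L^{-2}e^{-n\Lambda(\alpha)}.$$
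Then $p\le1/2$ and $pL^2=e^H/2$. By (B.1),
$$\mathcal I\le(2p)^{1+\alpha}\kappa^2n^2e^{n\Lambda(\alpha)}+32\kappa^2nL^{-2}\le33\kappa^2n^2L^{-2}.$$
For $K\ge L^2$, Lemma A.1(c) bounds $K$ times the maximum risk below by $L^2/(43\kappa^2n^2)$. Since $1/v_{\rm or}\ge r^2np$, this proves (i) and the lower bound in (ii).

**PART 2: The upper bound.** Scheme (3.3) is centered and has slope $2r\,\mathbb E(hW)$. Hence
$$\frac{v(\Pi)}{v_{\rm or}(\Pi)}=\frac{n\,\mathbb EW^2\,\mathbb Eh^2}{\{\mathbb E(hW)\}^2}.$$

Take $A\ge2C_0$. Put $\delta=\max(2C_0,3\kappa)/A$ and $N_L=1+\lceil\log_2L\rceil$. For each density, one available level satisfies $h/2<u\le h$. Its window has mass at least $1-C_0/A$, so
$$\mathbb E_fW\ge\frac{h\,\omega p_1e^{-\delta n}}{2N_L}.$$

If $u>A^2h$, the window has mass at most $3/A$. In that case,
$$\mathbb E_f(\varphi^2\mid u)\le\omega^2p_0e^{\delta n}\le L^{-2}e^{\delta n}.$$
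Otherwise $u^2\varphi^2\le A^2hu\varphi$. Using $h\ge1/L$, we get
$$\mathbb E_fW^2\le2L^{-2}(1+e^{\delta n})+2A^2h\,\mathbb E_f(u\varphi)\le4A^2e^{\delta n}h\,\mathbb E_fW.$$
Proposition 4.1 therefore gives
$$\mathcal R(n,L)\le\frac{8nN_LA^2e^{2\delta n}}{\omega p_1}.\tag{B.4}$$

Let $d_1(y)$ and $d_0(y)$ be the Bernoulli divergences of $y$ relative to $(1+r)/2$ and $(1-r)/2$. They satisfy $d_0(y)=d_1(y)+\epsilon(2y-1)$. Stirling's formula and the choice of $k$ give
$$-\log(\omega p_1)=\min_{0\le y\le1}\max_{0\le\lambda\le1/2}\big[nd_1(y)+\lambda\{2\log L-nd_0(y)\}\big]+O(\log(n+1)).$$

The bracket is convex in $y$ and linear in $\lambda$, so the minimum and maximum commute. With $\alpha=\lambda/(1-\lambda)$, direct minimization gives
$$\min_y\{(1-\lambda)d_1(y)-\lambda\epsilon(2y-1)\}=-\frac{\Lambda(\alpha)}{1+\alpha}.$$
Thus $-\log(\omega p_1)=H+O(\log(n+1))$. Substitute this into (B.4). Since $n=O(\log L)$ and $\delta$ can be arbitrarily small, (ii) follows. ∎

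### B.4 PROOF OF THEOREM 4.3

**PART 1: Reduction to a pair.** Translate a regular population to have median zero. Let its densities and probabilities be $f_j$ and $w_j$, and put $\bar h=\sum_jw_jh_j$.

List $f_j$ once for each $l$, with probability $w_jw_l$ and admissible direction
$$\nu_{jl}=\tfrac12\operatorname{sign}(\cdot)(f_j+f_l).$$
The numbers $t_{jl}=w_jh_jw_l/\bar h$ sum to one, and $\sum_jw_jP_{f_j}=\sum_{j,l}t_{jl}P_{f_l}$. By Cauchy–Schwarz, the integral in Lemma A.1 is at most
$$4\bar h^2\sum_{j,l}t_{jl}\int\frac{\dot P_{f_j,\nu_{jl}}^2}{P_{f_l}}.\tag{B.5}$$

Fix a pair, relabel it as $f_1=f_j$ and $f_0=f_l$, and write $\nu=\nu_{jl}$. Put
$$\xi_i=\frac{Q_if_1}{Q_if_0}-1,\qquad d_i=\frac{Q_i\nu}{Q_if_0},\qquad b=\kappa-1.$$
Both $\xi_i$ and $d_i$ have conditional mean zero under $P_{f_0}$. With half-line densities $f_{s,g}$ defined as before,
$$f_1-f_0+2\nu=f_{+,1}-f_{-,0},\qquad f_1-f_0-2\nu=f_{-,1}-f_{+,0}.$$
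Privacy therefore gives the key constraint
$$|\xi_i|+2|d_i|\le b.\tag{B.6}$$

Starting from $(\mathcal L_0,N_0)=(1,0)$, define
$$\mathcal L_i=\mathcal L_{i-1}(1+\xi_i),\qquad N_i=N_{i-1}(1+\xi_i)+\mathcal L_{i-1}d_i.$$
The pair's integral in (B.5) equals $\mathbb E_{f_0}N_n^2$.

**PART 2: Arbitrary protocols.** Define $U_0(\ell,y)=y^2$ and
$$U_{i+1}(\ell,y)=\max\Big\{(1+b^2)U_i(\ell,y),\ \tfrac12\sum_\pm U_i(\ell,y\pm b\ell/2)\Big\}.$$
Each $U_i$ is convex on $\mathbb R^2$ and satisfies $U_i(\lambda\ell,\lambda y)=\lambda^2U_i(\ell,y)$ for all real $\lambda$.

The region (B.6) has vertices $(\pm b,0)$ and $(0,\pm b/2)$. Write $(\xi_i,d_i)$ as a convex combination of these vertices. Its zero conditional mean forces opposite vertices to have equal expected coefficients. Convexity then gives
$$\mathbb E_{f_0}\{U_{n-i}(\mathcal L_i,N_i)\mid\text{past}\}\le U_{n-i+1}(\mathcal L_{i-1},N_{i-1}).$$
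Here the first pair of vertices contributes the factor $\{(1+b)^2+(1-b)^2\}/2=1+b^2$. Hence $\mathbb E_{f_0}N_n^2\le U_n(1,0)$.

The recursion describes $n$ choices between taking a fair step of size $b/2$ and multiplying the final squared position by $1+b^2$. Multiplication reveals no randomness, so the total number of steps is a stopping time of the walk. Consequently,
$$U_n(1,0)=\frac{b^2}{4}V_n(b^2).$$
Since $b/2=rm$, Lemma A.1(a) and (B.5) prove the upper bound in (4.2).

**PART 3: Batch protocols.** Given the public randomness, the pairs $(\xi_i,d_i)$ are now independent. Put $e_i=2|d_i|/b\in[0,1]$, and set
$$X=b^2\sum_i\mathbb Ee_i^2,\qquad Y=b^2\sum_i\mathbb E\{e_i(1-e_i)\}.$$
By (B.6),
$$\sum_i\mathbb E\xi_i^2\le nb^2-X-2Y,\qquad \sum_i|\mathbb E\,d_i\xi_i|\le Y/2.$$
Expanding the square of $N_n=\sum_id_i\prod_{l\ne i}(1+\xi_l)$ gives
$$\mathbb EN_n^2\le\tfrac14e^{nb^2-X-2Y}(X+Y^2).$$

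Let $y=X+2Y\le nb^2$. Convexity in $Y\in[0,y/2]$ gives $X+Y^2\le\max(y,y^2/4)$. The second term matters only for $y>4$, where $e^{-y}y^2/4<e^{-1}$. Therefore
$$\mathbb EN_n^2\le\frac14\max_{0\le y\le nb^2}ye^{nb^2-y}=\frac{nb^2}{4}\Gamma_0(nb^2).$$
It follows that $G_{\rm batch}\le m^2\Gamma_0(nb^2)$.

**PART 4: The matching example.** Let $\chi=(\kappa-1)^2/\kappa$. Backward induction gives an optimal stopping time for $V_n(\chi)$ that is invariant under reversing all signs. Use it in (3.4).

Let $w_f$ be the mean of one factor $\kappa^{\pm1}$ in that statistic. Then $\mathbb E_{f,q}\psi=\mathbb E(S_Tw_f^{n-T})$, where the steps have mean $r\{1-2F(q)\}$. Reflection shows that the scheme is centered. Differentiating the probabilities of the stopped paths gives the slope
$$2rh\,\mathbb E(S_T^2w_f^{n-T}),$$
with this expectation taken under the fair walk. The term from differentiating $w_f$ vanishes by reflection.

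Give $N(0,\sigma^2)$ probability $\sigma$ and $N(0,\sigma^{-2})$ probability $1-\sigma$, and let $\sigma\downarrow0$. The first density supplies asymptotically all of $\bar h$, and its $w_f$ tends to $1+\chi$. The second supplies asymptotically all of $\mathbb E\psi^2$, and the second moment of each of its factors tends to $1+\chi$. Thus
$$\frac{a(\Pi)}{2r\bar h}\to V_n(\chi),\qquad \mathbb E\psi^2\to V_n(\chi),\qquad \frac{v_{\rm pool}}{v(\Pi)}\to\frac{V_n(\chi)}n.$$

For fixed $\sigma$, the slope and second moment are continuous on the neighborhoods defining $\mathcal V$. Proposition 4.1 gives $\mathcal V(\Pi)\le v(\Pi)$, proving the lower bound in (4.2).

A deterministic $T=\lceil un\rceil$ gives a batch scheme. Its gain tends to $ue^{t(1-u)}$, whose maximum over $0<u\le1$ is $\Gamma_0(t)$. Together with Part 3, this proves the batch limit.

**PART 5: The Brownian limit.** We show that $V_n(y_n)/n\to\Gamma(t)$ whenever $ny_n\to t$. Embed $S_i/\sqrt n=B_{\tau_i}$ using successive exits at distance $n^{-1/2}$. Doob's inequality gives $\max_{i\le n}|\tau_i-i/n|\to0$ in probability.

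A stopping time $T$ of the walk gives the Brownian stopping time $\tau_T\wedge1$. Conversely, a Brownian stopping time $T$ gives $n\wedge\min\{i:\tau_i\ge T\}$. The latter uses a larger filtration than that of the walk. The steps remain conditionally fair in this filtration, so backward induction gives the same optimal value.

In both directions, the payoffs differ by $o(1)$ in probability uniformly over stopping times, by continuity of Brownian paths. The fourth moments of $\max_i|S_i|/\sqrt n$ and $\sup_{u\le1}|B_u|$ are bounded, so the difference also vanishes in mean. With (4.2), this proves $G\to\Gamma(t)$.

To see that $\Gamma>\Gamma_0$, take the best deterministic time $u$ and any $0<u'<u$. Stop instead at $u'$ whenever
$$e^{t(u-u')}B_{u'}^2>B_{u'}^2+u-u'.$$
This event has positive probability, so the expected payoff strictly increases.

Finally, Brownian scaling gives
$$te^{-t}\Gamma(t)=\sup_{T\le t}\mathbb E(e^{-T}B_T^2).$$
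Let $c_*=\max_{y>0}y^2/(2\cosh y)$, attained at $y_*$. We have $B_T^2\le c_*\cosh(\sqrt2B_T)$, and $e^{-u}\cosh(\sqrt2B_u)$ is a martingale. Hence the supremum is at most $c_*$. Stopping when $|B|$ first reaches $y_*/\sqrt2$, or at time $t$ if that comes earlier, attains $c_*$ in the limit $t\to\infty$. ∎
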